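# One Pass Suffices: Optimal Variance-Reduced Log-Determinants for Gaussian Process Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a Gaussian process to a large dataset requires many evaluations of a log-determinant and its derivatives. Preconditioned stochastic trace estimation lowers the number of random vectors this takes, but every vector still needs its own Krylov iteration. We show that these iterations can be removed. A new estimator attains the variance-reduced error bound of Wenger et al. from one block product with the kernel matrix, whenever the target is an additive error \(\varepsilon\le\sqrt{\log(1/\delta)}\) at failure probability \(\delta\). The guarantee involves neither the condition number nor the dimension. It extends to derivatives, and the log-determinant bound can be made uniform over hyperparameters. Building the preconditioner in the same pass gives a non-adaptive algorithm that uses
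\[
O\Big(\log\tfrac1\delta+\sum_i\min\Big\{1,\frac{\lambda_i^2\log(1/\delta)}{\varepsilon^2\sigma^4}\Big\}\Big)
\]
products, where \(\lambda_i\) are the kernel eigenvalues and \(\sigma^2\) is the noise variance. For every profile of eigenvalue bounds, we prove a lower bound against adaptive algorithms that matches this count up to a constant factor and the additive \(\log(1/\delta)\).

## 1 Introduction

Gaussian processes (GPs) [2] are usually fitted by maximizing the log-marginal likelihood. At scale, its log-determinant is approximated by stochastic trace estimation and Lanczos quadrature [3–5], which access the kernel matrix only through matrix-vector products. The cost is the number \(\ell\) of random vectors times the number \(k\) of Krylov steps per vector.

Wenger et al. [1] showed that a preconditioner reduces \(\ell\) as well as \(k\). The factor \(k\) remains in their bounds, where it grows with the square root of the preconditioned condition number. It also remains in recent refinements [9]. Single-pass methods [11, 12] avoid it, but their guarantees depend on the nuclear norm of the spectral tail and lose the benefit of averaging. We obtain the variance-reduced rate in a single pass.

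**Contribution** We replace quadrature on each random vector by one scalar maximization involving the whole block of vectors. This has the following consequences.

- The log-determinant bound of [1, Theorems 2 and 3] holds with **one product per random vector** for \(\varepsilon\le\sqrt{\log(1/\delta)}\). Our error term can also be arbitrarily smaller than theirs (Theorem 1).
- One draw of the random vectors is accurate for a whole set of hyperparameters (Theorem 2).
- The trace term of the derivative obeys the bound of [1, Theorem 4] without linear solves with the kernel matrix (Theorem 3).
- The resulting number of products is optimal for every profile of eigenvalue decay, even among adaptive algorithms (Theorem 4).

## 2 Background

We write \(\|\cdot\|\) for the spectral norm and \(c,C\) for positive absolute constants that may change between occurrences. Throughout, \(\delta\in(0,1/e]\), \(L=\log(1/\delta)\), and arithmetic is exact.

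**Gaussian Processes** Given \(n\) inputs and labels \(y\in\mathbb R^n\), let \(A\succeq0\) be the kernel matrix, with eigenvalues \(\lambda_1\ge\dots\ge\lambda_n\). The covariance of the labels is \(K=A+\sigma^2I\), and it depends on hyperparameters \(\theta\).

**Hyperparameter Optimization** With \(u=K^{-1}y\) and \(D=\partial K/\partial\theta\), the objective and its derivative are
\[
\log p(y\mid\theta)=-\tfrac12\big(y^\top u+\log\det K+n\log2\pi\big),\qquad
\partial_\theta\log p(y\mid\theta)=\tfrac12\big(u^\top Du-\operatorname{tr}(K^{-1}D)\big).
\]
The terms involving \(u\) take one linear solve. Our main concern is the other two terms.

**Preconditioned Trace Estimation** Let \(P\succ0\) approximate \(K\) and put \(\Delta=\log(P^{-1/2}KP^{-1/2})\), so that \(\log\det K=\log\det P+\operatorname{tr}\Delta\). Wenger et al. estimate only \(\operatorname{tr}\Delta\). Their analysis gives additive error \(\varepsilon\) with probability \(1-\delta\) from
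\[
\ell=O\big(L+\|\Delta\|_F^2L/\varepsilon^2\big)\text{ vectors}\quad\text{and}\quad k=O\big(\sqrt\kappa\log(n\kappa/\varepsilon)\big)\text{ steps each},\tag{1}
\]
where \(\kappa\) is the condition number of \(P^{-1/2}KP^{-1/2}\). For the derivative, \(\Delta\) is replaced by \(K^{-1}D-P^{-1}\partial_\theta P\).

Under their hypothesis \(\|\Delta\|_F\le c_\Delta g(\ell)\|\log K\|_F\), this is the relative rate \(\ell^{-1/2}g(\ell)\). The preprint states \(g(\ell)^2\), based on its Lemma S6. By the central limit theorem, that lemma cannot hold in general for \(g(\ell)=o(\ell^{-1/2})\). We therefore compare with (1), which is what its Hanson–Wright argument yields.

## 3 Variance-Reduced Hyperparameter Optimization in One Pass

Fix a *reference matrix* \(Q\succ0\). The two choices of interest are \(Q=\sigma^2I\) and \(Q=P\). For \(M\succ0\), write
\[
\tilde M=Q^{-1/2}MQ^{-1/2},\qquad d(M)=\|I-\tilde M^{-1}\|_F^2.
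\]
An eigenvalue of \(\tilde M\) that is at least \(1/2\) contributes at most one to \(d(M)\), however large it is. For \(Q=\sigma^2I\) we have \(d(K)=\sum_i\lambda_i^2/(\lambda_i+\sigma^2)^2\).

Draw \(\Omega\in\mathbb R^{n\times\ell}\) with independent standard normal entries, put \(Z=Q^{-1/2}\Omega/\sqrt\ell\), and define
\[
\Phi(M)=\max_t\Big\{\log\det\big(tI+Z^\top(M-Q)Z\big)-\ell(t-1)\Big\}.\tag{2}
\]
The maximum runs over the real \(t\) for which the matrix is positive definite. For \(M=K\), the unique maximizer is characterized by
\[
R:=\big(tI+Z^\top(K-Q)Z\big)^{-1}\succ0,\qquad\operatorname{tr}R=\ell.\tag{3}
\]
Taking \(t=1\) would give the biased plug-in estimate of \(\log\det\tilde K\). The shift in (3), which may be negative, corrects this bias using only the sketch. All proofs are in the supplementary material.

### 3.1 Log-Determinant

We evaluate (2) at \(K\) and at \(P\) with the same random vectors and set
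\[
\tau=\log\det P+\Phi(K)-\Phi(P).\tag{4}
\]
The only access to \(K\) is the product \(KZ\).

**Theorem 1** (Error Bound for the Log-Determinant)
*Let \(K,P\succeq Q/2\) and \(\ell\ge C\,(d(K)+d(P)+L)\). With probability at least \(1-\delta\),*
\[
|\tau-\log\det K|\le C\sqrt{L/\ell}\;\|\tilde K^{-1}-\tilde P^{-1}\|_F.
\]

The proof shows that the error of \(\Phi\) has sub-Gaussian increments with respect to the *inverse* of its argument, outside an event of exponentially small probability. The next statement puts this in the form (1).

**Corollary 1** (Number of Products)
*Consider either of two cases.*

*(a) \(P\preceq2K\). Take \(Q=P\) and \(r=0\).*

*(b) \(P-\sigma^2I\) is positive semidefinite of rank at most \(r\). Take \(Q=\sigma^2I\).*

*Then \(|\tau-\log\det K|\le\varepsilon\) with probability at least \(1-\delta\), provided*
\[
\ell\ge C\big(r+L+\|\Delta\|_F^2(1+L/\varepsilon^2)\big).
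\]
*In case (b), \(\Delta\) may also be replaced by \(\log K-\log P\).*

Case (a) covers all Nyström and pivoted Cholesky preconditioners, since they satisfy \(P\preceq K\). For \(\varepsilon\le\sqrt L\), it needs the same number of vectors as (1), up to a constant, and replaces \(k\) by one. Case (b) covers the other low-rank-plus-diagonal preconditioners of [1], where the rank is tied to \(\ell\) in any case.

Theorem 1 also discounts errors of \(P\) in directions where the kernel is large. Suppose \(K\) and \(P\) share eigenvectors and differ only in \(r\) eigenvalues, equal to \(2b\sigma^2\) and \(b\sigma^2\) respectively, with \(b\ge1\). Then \(\|\Delta\|_F=\sqrt r\log2\). For \(Q=\sigma^2I\), the norm in Theorem 1 is \(\sqrt r/(2b)\).

### 3.2 Log-Marginal Likelihood

The one remaining solve also has a cost controlled by \(d(K)\).

**Corollary 2** (Error Bound for the Log-Marginal Likelihood)
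*In the setting of Corollary 1, run conjugate gradients (CG) on \(Ku=y\), starting at zero and preconditioned by \(Q\), for*
\[
k'\ge4d(K)+\log\big(1+\|y\|^2/(\sigma^2\varepsilon)\big)
\]
*steps. With probability at least \(1-\delta\), the estimate \(-\frac12(y^\top u_{k'}+\tau+n\log2\pi)\) is within \(\varepsilon\) of \(\log p(y\mid\theta)\).*

An optimizer chooses its iterates after seeing earlier estimates, so a bound for fixed \(\theta\) does not cover reuse of \(\Omega\). The following result does.

**Theorem 2** (Uniform Error Bound)
*Let \(\Theta\) be a subset of the unit ball of \(\mathbb R^p\), and let \(K,P,Q\) depend on \(\theta\in\Theta\). Assume that throughout \(\Theta\),*
\[
K,P\succeq Q/2,\qquad d(K),d(P)\le\bar d,\qquad\|\tilde K^{-1}-\tilde P^{-1}\|_F\le a.
\]
*Assume also that \(\tilde K^{-1}\) and \(\tilde P^{-1}\) are \(\Lambda\)-Lipschitz in Frobenius norm, with \(\Lambda\ge a>0\). Put \(L'=L+p\log(6\Lambda/a)\). If \(\ell\ge C(\bar d+L'\log(2\ell))\), then with probability at least \(1-\delta\) a single draw of \(\Omega\) satisfies*
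\[
\sup_{\theta\in\Theta}|\tau_\theta-\log\det K_\theta|\le Ca\sqrt{L'/\ell}.
\]

On this event, maximizing the objective with \(\tau_\theta\) in place of \(\log\det K_\theta\) loses at most \(Ca\sqrt{L'/\ell}\) in true log-marginal likelihood.

### 3.3 Derivative of the Log-Marginal Likelihood

Let \(F\) be any approximation of \(K^{-1}D\) that has known trace and is independent of \(\Omega\). Reusing \(KZ\) and \(R\), define
\[
\tau'=\operatorname{tr}F+\operatorname{tr}\big(R\,[Z^\top DZ-(KZ)^\top FZ]\big).\tag{5}
\]

**Theorem 3** (Error Bound for the Derivative)
*Let \(K\succeq Q/2\), let \(D\) be symmetric, and let \(\ell\ge C(d(K)+L)\). With probability at least \(1-\delta\),*
\[
|\tau'-\operatorname{tr}(K^{-1}D)|\le C\sqrt{L/\ell}\;\|Q^{1/2}(K^{-1}D-F)K^{-1}Q^{1/2}\|_F.
\]
*For \(Q=\sigma^2I\), the norm on the right is at most \(\|K^{-1}D-F\|_F\).*

The choice \(F=P^{-1}\partial_\theta P\) recovers the stochastic error bound of [1, Theorem 4] without its \(\ell\) runs of CG.

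### 3.4 Algorithms

**Algorithm 1: Log-Determinant**
1. Draw \(Z\) and compute \(KZ\).
2. For \(M\in\{K,P\}\), find the eigenvalues \(w_1,\dots,w_\ell\) of \(Z^\top(M-Q)Z\).
3. For each \(M\), solve \(\sum_j(t+w_j)^{-1}=\ell\) with \(t>-\min_jw_j\), and set \(\Phi(M)=\sum_j\log(t+w_j)-\ell(t-1)\).
4. Return (4).

**Algorithm 2: Derivative**
1. Take \(Z\), \(KZ\) and \(R\) from Algorithm 1.
2. Compute \(DZ\) and \(FZ\), and return (5).

**Computational Complexity** Apart from the block products and the operations with \(P\), \(Q\) and \(F\), the work is \(O(n\ell^2+\ell^3)\) and two scalar root searches. Each root satisfies \(1/\ell\le t+\min_jw_j\le1\), so the cost of bisection does not depend on the conditioning. For dense \(K\), the leading term is \(O(n^2\ell)\), compared with \(O(n^2\ell k)\) for (1).

### 3.5 Related Work

Variance reduction by low-rank approximation underlies Hutch++ and its non-adaptive versions [6, 7], which assume products with the matrix whose trace is sought. For log-determinants, these products are approximated by Krylov methods [1, 4, 8–10]. Cortinovis and Toni [9] analyze Nyström preconditioning with exact quadratic forms. They point out that the available Lanczos bound needs a depth of order \(\log n\) even for well-conditioned matrices. Buser et al. [13] study Lanczos-based estimates uniformly over hyperparameters.

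The closest single-pass methods are funNyström [11] and FlexTrace [12], which treat general operator monotone functions. The mean squared error bound of [12, Theorem 3.7] contains the squared nuclear norm of a low-rank residual. Table 1 shows the effect of this term.

The ingredients of (2) come from random matrix theory. The expression is an integrated \(R\)-transform, as in the work of Guionnet and Maïda [14]. Correcting sample resolvents by a shift is the idea behind Girko's G-estimators (see [15]) and is used to debias sketched inverses [16, 17]. Koltchinskii [18] estimates trace functionals of a covariance with bounds in terms of its effective rank. Bounding moments through a Stein identity is also an established technique [19].

To our knowledge, the new element is the increment bound in Theorem 1, which is free of \(n\) and \(\kappa\) and vanishes as \(P\to K\). This property lets a preconditioner serve as a control variate. Theorem 4 additionally uses the two-sided sketch of [20, 21] and a multiscale version of the shifted Wigner construction of [7].

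## 4 Optimality

For \(Q=\sigma^2I\), the random vectors do not depend on \(P\). The preconditioner can therefore be built from other products in the same pass.

Fix \(s_1\ge\dots\ge s_n\ge0\). We say an algorithm *succeeds* if, for every \(A\succeq0\) with \(\lambda_i\le s_i\) for all \(i\), it estimates \(\log\det(A+\sigma^2I)\) to within \(\varepsilon\) with probability at least \(1-\delta\). It knows \(s\) and \(\sigma\) and accesses \(A\) only through matrix-vector products.

**Theorem 4** (Matrix-Vector Complexity for Every Spectrum)
*Let \(\delta\le1/200\), let \(0<\varepsilon\le\sqrt L\), and put*
\[
N=\sum_{i=1}^n\min\Big\{1,\frac{L\,s_i^2}{\varepsilon^2\sigma^4}\Big\}.
\]
*(a) Some algorithm succeeds with \(C(N+L)\) products, all chosen in advance.*

*(b) Every algorithm that succeeds, adaptive or not, uses at least \(cN-2L\) products in the worst case.*

**Table 1:** Order of the number of products that each guarantee requires, for \(\sigma=1\), fixed \(\delta\), small \(\varepsilon\) and large \(n\). The method of [1] is given the best rank-\(\ell\) preconditioner for free.

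| Eigenvalue bound \(s_i\) | Preconditioned Lanczos [1] | Single pass [11, 12] | Theorem 4 (single pass) |
|---|---|---|---|
| \(i^{-\alpha}\), \(\frac12<\alpha\le1\) | \(k\,\varepsilon^{-1/\alpha}\) | grows with \(n\) | \(\Theta(\varepsilon^{-1/\alpha})\) |
| \(i^{-\alpha}\), \(\alpha>1\) | \(k\,\varepsilon^{-1/\alpha}\) | at least \(\varepsilon^{-1/(\alpha-1)}\) | \(\Theta(\varepsilon^{-1/\alpha})\) |
| \(e^{-bi}\) | \(k\log(1/\varepsilon)\) | \(\log(1/\varepsilon)\) | \(\Theta(\log(1/\varepsilon))\) |

The backward pass needs no derivative of the preconditioner. Let \(T_r(M)\) be the Frobenius distance from \(M\) to the matrices of rank at most \(r\).

**Corollary 3** (Black-Box Derivative)
*In the setting of Theorem 4, let \(r\ge N+CL\) be an integer and put \(\gamma=\|K^{-1/2}DK^{-1/2}\|\). From \(O(r)\) non-adaptive products with \(K\) and \(D\), one can estimate \(\operatorname{tr}(K^{-1}D)\) to within \(\gamma\varepsilon+\sigma^{-2}T_r(D)\sqrt{L/r}\) with probability at least \(1-\delta\).*

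## 5 Conclusion

At additive accuracy \(\varepsilon\le\sqrt{\log(1/\delta)}\), the variance reduction offered by a preconditioner can be obtained without Krylov iterations. One block product gives the log-determinant, and reusing it gives the trace term of each derivative. For the log-determinant, adaptivity saves at most a constant factor and an additive \(O(\log(1/\delta))\).

The results have limits. At coarser accuracy our estimator still needs \(\ell\ge Cd(K)\), and Lanczos quadrature may then be cheaper. The data-fit term still takes one iterative solve. We use Gaussian vectors, have not optimized the constants, and report no experiments or floating-point analysis.

---

# Supplementary Material

**Preliminaries and Notation** We write \(\langle\cdot,\cdot\rangle\) for the Frobenius inner product and \(X=\Omega/\sqrt\ell\). For symmetric \(B\), put
\[
\mathcal C(B)=X^\top BX-\frac{\operatorname{tr}B}{\ell}I.
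\]
If \(B\) is indexed by a subset of the coordinates, only the corresponding rows of \(X\) are used.

## S1 Mathematical Background

We use five standard facts.

- **(F1)** [22] For a standard Gaussian vector \(g\), a locally Lipschitz \(f\) and \(q\ge2\), we have \(\|f(g)-\mathbb Ef(g)\|_{L^q}\le C\sqrt q\,\big\||\nabla f(g)|\big\|_{L^q}\). If \(f\) is \(\Lambda\)-Lipschitz, then \(\mathbb P(|f(g)-\mathbb Ef(g)|>x)\le2e^{-x^2/(2\Lambda^2)}\).
- **(F2)** [23] For \(k\le\ell\), the singular values of a standard Gaussian \(k\times\ell\) matrix lie within \(\sqrt k+x\) of \(\sqrt\ell\) with probability at least \(1-2e^{-x^2/2}\).
- **(F3)** [24] For symmetric \(B\), we have \(|g^\top Bg-\operatorname{tr}B|\le C(\sqrt x\|B\|_F+x\|B\|)\) with probability at least \(1-2e^{-x}\).
- **(F4)** [23] A GOE matrix is symmetric, with independent \(\mathcal N(0,1)\) entries above the diagonal and \(\mathcal N(0,2)\) entries on it. In dimension \(n\), its norm exceeds \(4\sqrt n\) with probability at most \(2e^{-n}\).
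- **(F5)** [25, Theorem 14.2] The two error probabilities of any test between distributions \(\mathbb P_0\) and \(\mathbb P_1\) sum to at least \(\frac12\exp(-\mathrm{KL}(\mathbb P_0\|\mathbb P_1))\).

**Lemma S1** (Gaussian Sketches)
*Let \(B\) be fixed, and symmetric wherever \(\mathcal C(B)\) appears.*

*(i) For \(2\le q\le\ell\), both \(\|BX\|_F\) and \(\|\mathcal C(B)\|_F\) have \(L^q\) norm at most \(C\|B\|_F\).*

*(ii) With probability at least \(1-2e^{-\ell}\), we have \(\|\mathcal C(B)\|\le C(\|B\|_F/\sqrt\ell+\|B\|)\).*

*Proof.* (i) The second moments are \(\|B\|_F^2\) and \((1+1/\ell)\|B\|_F^2\). The gradients with respect to \(X\) have norm at most \(\|B\|_F\) and \(2\|BX\|_F\). Apply (F1) to the two functions in turn, noting that the entries of \(X\) have variance \(1/\ell\).

(ii) For a unit vector \(v\), the variable \(\ell\,v^\top\mathcal C(B)v\) is distributed as \(g^\top Bg-\operatorname{tr}B\). Apply (F3) with \(x=4\ell\) on a \(\frac14\)-net of the sphere with at most \(9^\ell\) points. The norm is at most twice the maximum over the net. ∎

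## S2 The Shifted Sketched Inverse

In this section \(Q=I\), and \(K\succeq I/2\) is any symmetric matrix. We write \(A=K-I\), which may be indefinite, and \(d=\|I-K^{-1}\|_F^2\). Let \(t\) and \(R=(tI+X^\top AX)^{-1}\) be as in (3). They are smooth in \((K,X)\) by the implicit function theorem. For symmetric \(H\), define
\[
\xi(K,H)=\operatorname{tr}\big(H(KXRX^\top K-K)\big).
\]

**Proposition S1** (Moment Bound)
*There is an absolute constant \(C_0\) such that, if \(\ell\ge C_0(d+1)\), then \(\xi(K,H)=\xi_1+\xi_2\) with*
\[
\|\xi_1\|_{L^q}\le C\sqrt{q/\ell}\,\|H\|_F,\qquad\|\xi_2\|_{L^q}\le\ell^Ce^{-c\ell/q}\|H\|_F\tag{S1}
\]
*for every even \(q\) with \(2\le q\le c\ell\).*

The proof occupies Sections S2.1 to S2.3. By scaling and rotation invariance, we assume that \(\|H\|_F=1\) and that \(K\) is diagonal.

### S2.1 Splitting the Spectrum

Fix a small absolute constant \(\eta\le1/4\). Block 1 consists of the \(k\) coordinates with \(|A_{ii}|>\eta\), and block 2 of the rest. Partition \(A\), \(K\), \(H\) and the rows of \(X\) accordingly, omitting terms that involve an empty block. Since \(d=\sum_iA_{ii}^2/(1+A_{ii})^2\),
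\[
k\le4d/\eta^2,\qquad\|A_2\|_F^2\le4d,\qquad\|A_2\|\le\eta.
\]
Put \(M=tI+X_2^\top A_2X_2\), so that \(R^{-1}=M+X_1^\top A_1X_1\), and define
\[
\rho=\max\big\{2,\ \|X_1\|,\ \|(X_1X_1^\top)^{-1}\|,\ \|A_2X_2\|,\ \|M\|,\ \|R\|\big\}.
\]

**Lemma S2**
*For suitable \(\eta\) and \(C_0\), we have \(\mathbb P(\rho>4)\le e^{-c\ell}\), and \(\|\rho\|_{L^q}\le C\ell\) for \(2\le q\le\ell/8\).*

*Proof.* Choose \(\eta\) small and then \(C_0\) large, so that in particular \(k\le\ell/20\). Note that \(\|A_2X_2\|^2\le\|A_2\|_F^2/\ell+\|\mathcal C(A_2^2)\|\). By (F2) and Lemma S1(ii), with probability at least \(1-e^{-c\ell}\),
\[
0.9I\preceq X_1X_1^\top\preceq1.1I,\qquad\|\mathcal C(A_2)\|\le0.05,\qquad\|A_2X_2\|\le1.
\]
Work on this event and write \(M=t'I+\mathcal C(A_2)\). On \(\ker X_1\), the quadratic forms of \(R^{-1}\) and \(M\) agree. Hence \(R^{-1}\) has at least \(\ell-k\) eigenvalues in \((0,t'+0.05]\). Since \(\operatorname{tr}R=\ell\), this forces \(t'\ge0.9\).

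From \(A_1\succeq-I/2\) we get \(R^{-1}\succeq(t'-0.6)I\succeq0.3I\). The equation \(\operatorname{tr}R=\ell\) also gives \(\lambda_{\min}(R^{-1})\le1\), so \(t'\le1.6\). Therefore \(\rho\le4\).

Without this event we still have \(\|R\|\le\ell\). The same two observations about \(\ker X_1\) and \(\lambda_{\min}(R^{-1})\) give
\[
-\|\mathcal C(A_2)\|<t'\le1+\|\mathcal C(A_2)\|+\|X_1\|^2,
\]
so \(\|M\|\le1+2\|\mathcal C(A_2)\|_F+\|X_1\|_F^2\). Lemma S1(i) now bounds the \(L^q\) norms of \(\|M\|\), \(\|X_1\|\) and \(\|A_2X_2\|\) by \(C\ell\).

Finally, each of the \(k\) diagonal entries of \((X_1X_1^\top)^{-1}\) is distributed as \(\ell/\chi^2_\nu\) with \(\nu=\ell-k+1\). For integers \(q\le\ell/4\) we have \(\mathbb E(\chi_\nu^2)^{-q}\le(\nu-2q)^{-q}\). The trace of this inverse therefore has \(L^q\) norm at most \(Ck\). ∎

### S2.2 Removing the Large Eigenvalues

Write \(f\lesssim_\rho g\) if \(|f|\le\rho^Cg\). Let \(H_{\cdot2}\) denote the second block column of \(H\), and put
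\[
V=KXR,\qquad W=K_2H_{22}K_2,\qquad h=1+\|H_{\cdot2}K_2X_2\|_F+\|\mathcal C(W)\|_F.
\]
Since \(\|K_2\|\le2\), Lemma S1(i) gives \(\|h\|_{L^q}\le C\) for \(2\le q\le\ell\). Gradients below are taken with respect to \(X\).

**Lemma S3**
*Almost everywhere,*
\[
\|AXR\|\lesssim_\rho1,\qquad\|\nabla t\|_F\lesssim_\rho\ell^{-1/2},\qquad\|\nabla\rho\|_F\lesssim_\rho1,
\]
\[
\|HV\|_F\lesssim_\rho h,\qquad\|\nabla\xi\|_F\lesssim_\rho h,\qquad\xi\lesssim_\rho\sqrt\ell\,h.
\]

*Proof.* We first eliminate the unbounded matrix \(A_1\). Put \(J=(X_1X_1^\top)^{-1}X_1\) and \(U=A_1X_1R\). The identity \(R^{-1}R=I\) reads \(X_1^\top U=I-MR\). Since \(JX_1^\top=I\),
\[
U=J(I-MR),\qquad V_1=X_1R+U,\qquad UX_1^\top A_1=A_1-JMU^\top.
\]
It follows that
\[
E:=K_1X_1RX_1^\top K_1-K_1=V_1X_1^\top+X_1U^\top-JMU^\top-I.
\]
Thus \(U\), \(V_1\) and \(E\) are fixed polynomials in \(X_1,J,M,R\) and their transposes, and their spectral norms are \(\lesssim_\rho1\). The blocks of \(AXR\) are \(U\) and \(A_2X_2R\), and \(HV=H_{\cdot1}V_1+H_{\cdot2}K_2X_2R\). This proves the bounds on \(AXR\) and \(HV\).

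Next let a dot denote the derivative in a direction \(\dot X\) with \(\|\dot X\|_F=1\). Then
\[
\dot R=-\dot tR^2-R\dot X^\top(AXR)-(AXR)^\top\dot XR.\tag{S2}
\]
Since \(\operatorname{tr}\dot R=0\), we obtain \(\nabla t=-2AXR^2/\operatorname{tr}R^2\). We have \(\operatorname{tr}R^2\ge\ell\) and \(\|AXR^2\|_F\lesssim_\rho\sqrt\ell\), which proves the bound on \(\nabla t\).

Now (S2) and
\[
\dot M=\dot tI+\dot X_2^\top A_2X_2+X_2^\top A_2\dot X_2
\]
show that \(\dot R\) and \(\dot M\) have Frobenius norm \(\lesssim_\rho1\). The same holds for the derivatives of \(X_1\), \(A_2X_2\) and \((X_1X_1^\top)^{-1}\), which proves the bound on \(\nabla\rho\). By the product rule, it also holds for \(\dot J\), \(\dot U\), \(\dot V_1\) and \(\dot E\).

Finally, expand \(\xi\) by blocks and use \(\operatorname{tr}R=\ell\):
\[
\xi=\langle H_{11},E\rangle+2\langle H_{12}K_2X_2,V_1\rangle+\langle\mathcal C(W),R\rangle+\operatorname{tr}(H_{22}K_2A_2).
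\]
The matrices \(E,V_1,R\) have rank at most \(\ell\), and the last term is a constant of size at most \(4\sqrt d\). Hence \(\xi\lesssim_\rho\sqrt\ell\,h\). Differentiating gives
\[
\dot\xi=\langle H_{11},\dot E\rangle+2\langle H_{12}K_2X_2,\dot V_1\rangle+\langle\mathcal C(W),\dot R\rangle+2\langle K_2H_{21}V_1+WX_2R,\dot X_2\rangle.
\]
Since \(\|WX_2\|_F\le2h\), each term is \(\lesssim_\rho h\) by Cauchy–Schwarz. ∎

### S2.3 Integration by Parts

*Proof of Proposition S1.* Consider the vector field \(\Xi(X)=HV=HKXR\) on \(\mathbb R^{n\times\ell}\). By (S2),
\[
\dot\Xi=HK\dot XR-\dot t\,HVR-HV\dot X^\top(AXR)-HVX^\top A\dot XR.
\]
A linear map \(\dot X\mapsto B_1\dot XB_2\) has trace \(\operatorname{tr}B_1\operatorname{tr}B_2\), and a map \(\dot X\mapsto B_1\dot X^\top B_2\) has trace \(\langle B_1,B_2\rangle\). Using \(\operatorname{tr}R=\ell\), we get
\[
\operatorname{div}\Xi=\ell\operatorname{tr}(HK)-\ell\operatorname{tr}(HVX^\top A)-\beta,\qquad\beta=\langle HV,AXR\rangle+\langle HVR,\nabla t\rangle.
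\]
Since \(\langle X,\Xi\rangle=\operatorname{tr}(HVX^\top)\) and \(I+A=K\), this yields the exact identity
\[
\ell\langle X,\Xi\rangle-\operatorname{div}\Xi=\ell\xi+\beta.\tag{S3}
\]
Lemma S3 gives \(\beta\lesssim_\rho\sqrt\ell\,h\).

Let \(\chi=\min\{1,\max\{0,5-\rho\}\}\). This cutoff vanishes near points where \(X_1\) is rank deficient. It is locally Lipschitz, and \(\|\nabla\chi\|_F\le C\). On its support \(\rho\le5\), so the bounds of Lemma S3 hold there with absolute constants. Put \(\xi_1=\chi\xi\) and \(\xi_2=(1-\chi)\xi\).

Take \(\psi=\chi^q\xi^{q-1}\). The field \(\psi\Xi\) and its derivative grow at most polynomially in \(X\), so Gaussian integration by parts applies. Together with (S3), it gives
\[
\ell\,\mathbb E[\psi\xi]=\mathbb E\langle\nabla\psi,HV\rangle-\mathbb E[\psi\beta].
\]
Here \(\nabla\psi=q\xi_1^{q-1}\nabla\chi+(q-1)\chi^2\xi_1^{q-2}\nabla\xi\). Therefore
\[
\ell\,\mathbb E\xi_1^q\le C(q+\sqrt\ell)\,\mathbb E\big[|\xi_1|^{q-1}h\big]+Cq\,\mathbb E\big[|\xi_1|^{q-2}h^2\big].
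\]
The number \(\mu=\|\xi_1\|_{L^q}\) is finite by Lemma S3. Hölder's inequality gives \(\ell\mu^2\le C(q+\sqrt\ell)\mu+Cq\). Since \(q\le\ell\), we conclude that \(\mu\le C\sqrt{q/\ell}\).

For the remainder, \(|\xi_2|\le\mathbf 1_{\{\rho>4\}}\rho^C\sqrt\ell\,h\). Apply Hölder's inequality with the three random factors in \(L^{3q}\). Lemma S2 then gives the second bound in (S1) for \(q\le c\ell\). ∎

**Lemma S4** (Tail Bound)
*If \(\xi_1+\xi_2\) satisfies (S1) and \(\ell\ge CL\), then \(|\xi_1+\xi_2|\le C\sqrt{L/\ell}\,\|H\|_F\) with probability at least \(1-\delta\).*

*Proof.* Choose an even \(q\in[L+1,L+3]\). By Markov's inequality, \(\mathbb P(|\xi_1|>e\|\xi_1\|_{L^q})\le e^{-q}\le\delta/2\). The case \(q=2\) of (S1) gives \(\mathbb P(|\xi_2|>\|H\|_F/\sqrt\ell)\le\ell^Ce^{-c\ell}\le\delta/2\). ∎

## S3 Main Theoretical Results and Proofs

### S3.1 Approximation of the Log-Determinant

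*Proof of Theorem 1.* We have \(Z^\top(M-Q)Z=X^\top(\tilde M-I)X\), and \(\log\det Q\) cancels in \(\tau-\log\det K\). We may therefore assume \(Q=I\). With \(\Psi(M)=\Phi(M)-\log\det M\), the error equals \(\Psi(K)-\Psi(P)\).

Interpolate between the inverses:
\[
K_s^{-1}=(1-s)P^{-1}+sK^{-1},\qquad H=P^{-1}-K^{-1}.
\]
For \(0\le s\le1\), we have \(K_s\succeq I/2\), \(d(K_s)\le\max\{d(K),d(P)\}\) and \(\partial_sK_s=K_sHK_s\). When we differentiate (2), the terms containing \(\partial_st\) cancel by (3). Hence \(\partial_s\Psi(K_s)=\xi(K_s,H)\), and
\[
\Psi(K)-\Psi(P)=\int_0^1\xi(K_s,H)\,ds.\tag{S4}
\]
Decompose the integrand by Proposition S1. The two parts are jointly measurable in \((s,X)\), because \(\rho\) can be expressed through \(K_s\) and its spectral projectors. By Minkowski's integral inequality, their integrals again satisfy (S1). Lemma S4 completes the proof. ∎

*Proof of Corollary 1.* (a) Here \(d(P)=0\) and \(d(K)=\|\tilde K^{-1}-\tilde P^{-1}\|_F^2\). This is at most \(4\|\Delta\|_F^2\), because \(|1-1/x|\le2|\log x|\) for \(x\ge1/2\). Apply Theorem 1.

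(b) We claim that
\[
\sigma^2\|K^{-1}-P^{-1}\|_F\le\|\Delta\|_F.\tag{S5}
\]
Put \(S_s=P^{-1/2}e^{-s\Delta/2}\). The path \(S_sS_s^\top\) joins \(P^{-1}\) to \(K^{-1}\). By convexity of the exponential,
\[
S_sS_s^\top\preceq(1-s)P^{-1}+sK^{-1}\preceq\sigma^{-2}I.
\]
Its derivative \(-S_s\Delta S_s^\top\) therefore has Frobenius norm at most \(\sigma^{-2}\|\Delta\|_F\), which proves (S5).

For the version with \(\log K-\log P\), let \((\kappa_i,v_i)\) and \((\pi_j,w_j)\) be eigenpairs of \(K\) and \(P\). For every function \(f\),
\[
\|f(K)-f(P)\|_F^2=\sum_{i,j}\big(f(\kappa_i)-f(\pi_j)\big)^2(v_i^\top w_j)^2.
\]
So (S5) follows from \(\sigma^2|1/x-1/x'|\le|\log x-\log x'|\) for \(x,x'\ge\sigma^2\).

Finally, \(d(P)\le r\), and (S5) gives \(d(K)\le2r+2\|\Delta\|_F^2\). Apply Theorem 1. ∎

### S3.2 Approximation of the Log-Marginal Likelihood

*Proof of Corollary 2.* We use the standard CG argument for outlying eigenvalues. Let \(\mu_1,\dots,\mu_o\) be the eigenvalues of \(\tilde K\) above 2. Each contributes at least \(1/4\) to \(d(K)\), so \(o\le4d(K)\). The polynomial
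\[
(1-4x/5)^{k'-o}\prod_{i\le o}(1-x/\mu_i)
\]
has degree \(k'\), equals one at zero and vanishes at each \(\mu_i\). On \([1/2,2]\) its absolute value is at most \((3/5)^{k'-o}\). By the orthogonality and optimality properties of CG,
\[
0\le y^\top u-y^\top u_{k'}=\|u-u_{k'}\|_K^2\le(9/25)^{k'-o}\,\|y\|^2/\sigma^2\le\varepsilon.
\]
Combine this with Corollary 1. ∎

*Proof of Theorem 2.* Choose an even \(q\in[2L',2L'+2]\). The assumption on \(\ell\) makes the second bound in (S1) at most \(\|H\|_F/\sqrt\ell\). Let \(\zeta_\theta=\Psi(\tilde K_\theta)-\Psi(\tilde P_\theta)\) be the error at \(\theta\). Applying (S4) to the relevant pairs of matrices gives
\[
\|\zeta_\theta\|_{L^q}\le Ca\sqrt{q/\ell},\qquad\|\zeta_\theta-\zeta_{\theta'}\|_{L^q}\le C\Lambda\|\theta-\theta'\|\sqrt{q/\ell}.
\]
For \(j\ge0\), take a net \(\Theta_j\subset\Theta\) of mesh \(2^{-j}a/\Lambda\) with at most \((3\cdot2^j\Lambda/a)^p\) points. Our choice of \(q\) ensures \(|\Theta_j|^{1/q}\le C2^{j/2}\). Link each point of \(\Theta_j\) to a nearest point of \(\Theta_{j-1}\).

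The maximum of \(m\) variables has \(L^q\) norm at most \(m^{1/q}\) times their largest \(L^q\) norm. Since \(\zeta\) is continuous in \(\theta\), summing over the levels gives
\[
\Big\|\sup_\theta|\zeta_\theta|\Big\|_{L^q}\le Ca\sqrt{q/\ell}\sum_{j\ge0}2^{-j}|\Theta_j|^{1/q}\le Ca\sqrt{q/\ell}.
\]
Markov's inequality finishes the proof. ∎

### S3.3 Approximation of the Derivative

*Proof of Theorem 3.* Let \(D'\) be the symmetric part of \(D-KF\), and put \(H=Q^{1/2}K^{-1}D'K^{-1}Q^{1/2}\). Then
\[
Z^\top D'Z=X^\top\tilde KH\tilde KX,\qquad\operatorname{tr}(H\tilde K)=\operatorname{tr}(K^{-1}D)-\operatorname{tr}F.
\]
Since \(R\) is symmetric, \(\tau'-\operatorname{tr}(K^{-1}D)=\xi(\tilde K,H)\). The matrix \(H\) is the symmetric part of \(Q^{1/2}(K^{-1}D-F)K^{-1}Q^{1/2}\), so its Frobenius norm is no larger. Apply Proposition S1 and Lemma S4. The last assertion follows from \(\sigma^2\|K^{-1}\|\le1\). ∎

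## S4 Optimality

Rescaling \(K\) changes its log-determinant by a known constant, so we take \(\sigma=1\). Put \(x=\varepsilon/\sqrt L\le1\). Then \(N=\sum_i\min\{1,s_i^2/x^2\}\).

### S4.1 Upper Bound

We need a high-probability form of the guarantee for the two-sided sketch [20, 21], and include its short proof.

**Lemma S5** (Single-Pass Low-Rank Approximation)
*Let \(B\) be symmetric and \(1\le r<n\). From \(6r\) non-adaptive products one can compute \(\hat B\) of rank at most \(2r\) such that \(\|B-\hat B\|_F\le CT_r(B)\) with probability at least \(1-Ce^{-cr}\).*

*Proof.* Draw independent standard Gaussian matrices \(\Gamma_1\in\mathbb R^{n\times2r}\) and \(\Gamma_2\in\mathbb R^{n\times4r}\). Let \(U\) be an orthonormal basis for the range of \(B\Gamma_1\), and set \(\hat B=U(\Gamma_2^\top U)^\dagger(B\Gamma_2)^\top\).

Let \(V\) contain the top \(r\) singular vectors of \(B\). Put \(B_\perp=B(I-VV^\top)\) and \(B'=(I-UU^\top)B\). The matrix
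\[
B\Gamma_1(V^\top\Gamma_1)^\dagger V^\top=BVV^\top+B_\perp\Gamma_1(V^\top\Gamma_1)^\dagger V^\top
\]
has its columns in the range of \(U\). Hence
\[
\|B'\|_F\le T_r(B)+\|B_\perp\Gamma_1\|_F\,\|(V^\top\Gamma_1)^\dagger\|.
\]
Moreover, \(B-\hat B=B'-U(\Gamma_2^\top U)^\dagger\Gamma_2^\top B'\).

Apply (F1) and (F2), conditioning on \(\Gamma_1\) for the terms involving \(\Gamma_2\). Outside an event of probability \(Ce^{-cr}\), both pseudoinverses have norm at most \(C/\sqrt r\), while \(\|B_\perp\Gamma_1\|_F\le C\sqrt r\,T_r(B)\) and \(\|\Gamma_2^\top B'\|_F\le C\sqrt r\,\|B'\|_F\). The claim follows. ∎

*Proof of Theorem 4(a).* Take \(r=\lceil N+CL\rceil\). If \(r\ge n\), read the whole matrix with \(n\) products. Otherwise, at most \(N\le r\) eigenvalues of \(A\) are at least \(x\), so \(T_r(A)^2\le x^2r\). For \(Q=I\), we also have \(d(K)\le N\le r\), because \(x\le1\).

Compute \(\hat A\) by Lemma S5, and let \(\hat A_+\) be the positive part of its symmetric part. This is the Frobenius projection onto a convex set containing \(A\), so it does not increase the error. Set \(P=I+\hat A_+\). With probability at least \(1-\delta/2\),
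\[
\|K^{-1}-P^{-1}\|_F\le\|K-P\|_F\le Cx\sqrt r,
\]
and consequently \(d(P)\le Cr\).

Apply Theorem 1 with failure probability \(\delta/2\) and \(\ell=C'r\) independent vectors. The error is at most \(Cx\sqrt{rL/\ell}\), which is at most \(\varepsilon\) for a large absolute constant \(C'\). All \(6r+\ell\) query vectors are drawn in advance. ∎

*Proof of Corollary 3.* If \(r\ge n\), read both matrices. Otherwise construct \(P\) as above, compute \(\hat D\) by Lemma S5, and take \(F=P^{-1}\hat D\). Then
\[
(K^{-1}D-F)K^{-1}=P^{-1}(P-K)K^{-1}DK^{-1}+P^{-1}(D-\hat D)K^{-1}.
\]
With probability at least \(1-\delta/2\), this has Frobenius norm at most \(C(\gamma x\sqrt r+T_r(D))\). Apply Theorem 3 with failure probability \(\delta/2\) and \(\ell=C'r\). ∎

### S4.2 Lower Bound

*Proof of Theorem 4(b).* Replacing \(s_i\) by \(\min\{s_i,1\}\) shrinks the class of matrices and leaves \(N\) unchanged, so assume \(s_i\le1\). Suppose an algorithm succeeds with \(m\) products. By adding at most \(2L\) unused queries, we may assume \(m\ge L\). It then suffices to prove \(N\le Cm\).

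**Hard instances.** Put \(n_j=256m\,2^j\) and \(a_j=s_{2n_j}\) for all \(j\ge0\) with \(2n_j\le n\). Let \(v^2=\sum_jn_ja_j^2\). Grouping indices into the intervals \([2n_j,4n_j)\) gives
\[
N\le512m+2v^2/x^2.\tag{S6}
\]
We may thus assume \(v>0\). Put \(h=\sqrt{2L/m}\) and \(h_j=ha_j\sqrt{n_j}/v\), so that \(\sum_jh_j^2=h^2\le2\).

For \(b\in\{0,1\}\), let \(A^{(b)}\) be block diagonal, padded with zeros, with blocks
\[
a_j\Big(\frac12I+\frac{G_j+bh_jI}{16\sqrt{n_j}}\Big),
\]
where the \(G_j\) are independent GOE matrices of dimension \(n_j\). By (F4), except with probability \(\sum_j2e^{-n_j}\le\delta\), every block lies between \(0\) and \(a_jI\). Blocks \(0,\dots,j\) occupy fewer than \(2n_j\) coordinates. On this event, therefore, \(A^{(b)}\succeq0\) and \(\lambda_i(A^{(b)})\le s_i\) for all \(i\).

**The log-determinants are separated.** Let \(f(z)=\log(1+z)\) on \([0,1]\), extended along its tangents at the endpoints, so that \(\frac12\le f'\le1\). Put \(Y_b=\operatorname{tr}f(A^{(b)})\). On the event above, \(Y_b\) is the log-determinant. Coupling the two instances through the same \(G_j\) shows
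\[
\mathbb EY_1-\mathbb EY_0\ge\frac1{32}\sum_ja_jh_j\sqrt{n_j}=\frac{hv}{32}.
\]
As a function of \((G_j)_j\) in Frobenius norm, \(Y_b\) has Lipschitz constant at most \(\frac1{16}(\sum_ja_j^2)^{1/2}\le v/(16\sqrt{n_0})\). In this norm, a GOE matrix is \(\sqrt2\) times a standard Gaussian vector. Hence (F1) gives
\[
\mathbb P\big(|Y_b-\mathbb EY_b|>hv/128\big)\le2e^{-n_0h^2/256}=2\delta^2\le\delta.
\]
If \(\varepsilon<hv/128\), comparing the algorithm's output with the midpoint of the two means identifies \(b\). The error probability is at most \(3\delta\) under each hypothesis.

**The transcripts are close.** A product with \(A^{(b)}\) can be simulated by one product with each \(G_j+bh_jI\). Within each block we may take the queries to be orthonormal. Given the past, the compressions of the \(G_j\) to the unqueried subspaces are independent GOE matrices. This follows by induction from rotation invariance and independence of the entries, as in [26].

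Now consider the response to a new query in block \(j\):

- Its components along earlier queries are determined by symmetry.
- Its component along the new query is \(\mathcal N(bh_j,2)\).
- Its remaining components are independent standard normals.

The query thus contributes \(h_j^2/4\) to the KL divergence. By the chain rule, the two transcripts have divergence at most \(mh^2/4=L/2\).

**Conclusion.** If \(\varepsilon<hv/128\), then (F5) gives \(6\delta\ge\frac12\sqrt\delta\), which contradicts \(\delta\le1/200\). Therefore \(v^2\le128^2\varepsilon^2/h^2=8192\,x^2m\). Substituting into (S6) yields \(N\le17000\,m\). ∎
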